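# Distribution-Free Selection of Hierarchical B-Splines: Tractable in the Plane, Hard in Three Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to choose a hierarchical B-spline space of fixed degree for least squares regression when nothing is assumed about the position of the $n$ design points in $[0,1)^d$.

For $d=2$ we give a polynomial time algorithm which, for any budget $K$, finds a space of dimension $O(K\log n)$ whose residual sum of squares is within a constant factor of the best one attainable with dimension $K$. For $d=1$ the logarithm is not needed. For $d\le2$ and bounded responses this leads to a truncated least squares estimator which satisfies an oracle inequality over all hierarchies and for every design distribution, with logarithmic factors in the dimension term.

For $d\ge3$ the selection problem is hard, even for data which can be interpolated exactly. Approximating the smallest dimension within a constant factor is NP-hard. Approximating it in polynomial time within $2^{(\log N)^{1-\varepsilon}}$, where $N$ is the input length, is impossible unless NP has quasi-polynomial algorithms.

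*AMS subject classifications:* 62G08, 41A15, 65D10, 68Q17.

*Key words and phrases:* adaptive refinement; hardness of approximation; hierarchical B-splines; least squares estimate; oracle inequality.

## 1. INTRODUCTION

Let $(\mathbf X,Y),(\mathbf X_1,Y_1),\dots,(\mathbf X_n,Y_n)$ be independent and identically distributed, let $\mu$ be the law of $\mathbf X$, and put $m(\mathbf x)=E(Y\mid\mathbf X=\mathbf x)$. The quality of an estimate $m_n$ is measured by $\int|m_n-m|^2\,d\mu$.

Kohler (1999) proposed to build a hierarchical spline space from the sample, to fit it by least squares, and to truncate the result. The fitted spline is smooth, it comes from a linear system, and the estimate is consistent whatever $\mu$ may be. His conditions admit many different hierarchies. They do not say how to find one which is nearly the best for the distribution at hand, although this is the purpose of making the space depend on the data. Two examples show where the difficulty lies.

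**Example 1** (Discontinuous fits). For piecewise polynomials on a dyadic partition, the residual sum of squares is a sum of separate contributions of the cells. A best partition of given size is therefore found by dynamic programming, for every design and in every fixed dimension.

**Example 2** (Continuous fits). Suppose that a continuous piecewise bilinear function on a dyadic grid vanishes on a segment of the line $x+y=1/3$. In each cell crossed by the segment it is a multiple of $x+y-1/3$, and continuity forces all these multiples to agree. Thus design points placed densely along a curve can couple distant regions, with no decay over many levels of refinement.

We ask whether the optimality property of Example 1 survives for smooth splines. The answer depends on the dimension.

- For $d\le2$, a nearly best hierarchy can be computed in polynomial time for arbitrary data (Theorem 1). The residual sum of squares loses a constant factor. The dimension of the space loses a constant factor if $d=1$ and a factor $O(\log n)$ if $d=2$. For bounded $Y$ and any $\mu$ on $[0,1)^d$ we deduce an oracle inequality (Theorem 2).
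- For $d\ge3$, no polynomial time algorithm has such a guarantee, even with an arbitrary power of $\log n$, unless NP has quasi-polynomial algorithms (Theorem 3).

The reason is geometric. Two local fits are difficult to join only near the zero set of their difference. In the plane, a typical interface meets this set in finitely many points, and refinement towards a point is cheap. In space the intersection is a curve, and refinement along a curve is expensive. Zero sets can then serve as wires which encode an arbitrary linear system.

### 1.1. Discussion of Related Work

Optimal pruning of trees goes back to Breiman *et al.* (1984). Risk bounds for adaptively chosen partitions are given by Donoho (1997), Binev *et al.* (2007), Chatterjee and Goswami (2021), and Xu *et al.* (2026). All these estimates are discontinuous.

Binev and DeVore (2004) construct near-best trees from local error functionals. Veeser (2016) shows that the best $H^1$ error of continuous finite elements is equivalent to a sum of local errors, and Binev *et al.* (2023) obtain near-best conforming meshes. For hierarchical splines, adaptive refinement and coarsening are analyzed in Buffa *et al.* (2022), Fernandez Lezcano *et al.* (2026), and Actis *et al.* (2026). The norms in this literature are based on Lebesgue measure, so that polynomials are stably determined on each cell. This fails for a general design. Bracco *et al.* (2017) assemble hierarchical splines from local fits to scattered data. We know of no earlier efficient method which competes with the best hierarchy for every design, and of no earlier hardness result for this problem.

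Several tools below are borrowed. Lemma 2 is a Whitney decomposition. Lemma 3 adapts the multilevel quasi-interpolant of Kraft (1997) and Kohler (1999). Randomly displaced boundaries are a familiar device in geometric approximation algorithms; see Arora (1998). Our reduction starts from the hardness of sparse solutions of linear systems (Arora *et al.*, 1997; Amaldi and Kann, 1998). The new steps are the design-free joining of local fits in Section 5 and the encoding in Section 7.

### 1.2. Organization of the Paper

Sections 2 and 3 state the results for $d\le2$ and $d\ge3$. Section 4 contains auxiliary lemmas, and Sections 5–7 prove the three theorems. Results taken from the literature are collected in the Appendix.

## 2. HIERARCHICAL B-SPLINES IN ONE AND TWO VARIABLES

Fix the dimension $d$, a degree $M\ge1$ and an integer refinement ratio $b\ge2$. Kohler (1999) uses $b=\max\{2,M\}$. The letters $c,c_1,c_2,\dots$ denote positive constants which depend only on $d,M,b$. The value of $c$ may change from line to line.

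Let $B$ be the B-spline of degree $M$ with knots $0,1,\dots,M+1$. The B-splines of level $l\in\mathbb N_0$ are
$$B^l_{\mathbf j}(\mathbf x)=\prod_{k=1}^dB(b^lx_k-j_k)\qquad(\mathbf j\in\mathbb Z^d).$$
Their possibly infinite linear combinations form a space $V_l$, and $V_l\subseteq V_{l+1}$.

A *hierarchy* $\mathbf D$ is a sequence $D_0\supseteq\dots\supseteq D_p\supseteq D_{p+1}=\emptyset$ with $D_0\neq\emptyset$, in which $D_l$ is a finite union of supports of B-splines of level $l$. Put
$$S_{\mathbf D}=\operatorname{span}\{B^l_{\mathbf j}:\operatorname{supp}B^l_{\mathbf j}\subseteq D_l\},$$
$$K(\mathbf D)=\#\{(l,\mathbf j):\operatorname{supp}B^l_{\mathbf j}\subseteq D_l,\ \operatorname{supp}B^l_{\mathbf j}\not\subseteq D_{l+1}\}.$$
The number $K(\mathbf D)$ is the dimension of $S_{\mathbf D}$ (Kraft, 1997; Kohler, 1999, Remark 2). For data $(\mathbf x_i,y_i)\in[0,1)^d\times\mathbb R$, $i=1,\dots,n$, let
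$$\operatorname{RSS}(\mathbf D)=\min_{g\in S_{\mathbf D}}\sum_{i=1}^n|y_i-g(\mathbf x_i)|^2 .$$
We assume $n\ge3$, and set $\kappa_n=1$ if $d=1$ and $\kappa_n=\log n$ if $d=2$.

**THEOREM 1.** *Let $d\in\{1,2\}$. There is a deterministic algorithm which, given arbitrary data in $[0,1)^d\times\mathbb R$ and $K\in\mathbb N$, computes a hierarchy $\hat{\mathbf D}$ with*
$$K(\hat{\mathbf D})\le c\,\kappa_nK\qquad\text{and}\qquad\operatorname{RSS}(\hat{\mathbf D})\le c\inf_{K(\mathbf D)\le K}\operatorname{RSS}(\mathbf D).\tag{1}$$
*The number of arithmetic operations and comparisons is polynomial in $n$ and $K$. For rational data the bit complexity is polynomial in $K$ and the input length.*

The competing hierarchies in (1) are subject to no grading condition.

For noisy data the residual sum of squares is of order $n$, so a constant factor in (1) would be too crude. We therefore apply the algorithm to the values of a pilot estimate.

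A *cube of level $l$* is a set $b^{-l}(\mathbf j+[0,1)^d)$ with $\mathbf j\in\mathbb Z^d$. A *tree* $\mathcal T$ is a finite, possibly empty, set of cubes which contains the parent of each of its members of positive level. It defines a partition $\pi(\mathcal T)$ of $\mathbb R^d$. This partition consists of the cubes outside $\mathcal T$ which have level $0$ or whose parent is in $\mathcal T$. Let $\mathcal P(\mathcal T)$ be the space of functions on $[0,1)^d$ which are polynomials of coordinate degree at most $M$ on each cube of $\pi(\mathcal T)$.

The estimator is defined in three steps.

1. Choose a tree $\mathcal T$ of subcubes of $[0,1)^d$ and $\hat f\in\mathcal P(\mathcal T)$ which minimize
$$\sum_i|Y_i-\hat f(\mathbf X_i)|^2+2c_1(|\mathcal T|+1).$$
The constant $c_1$ is specified in Section 6.
2. For $K=1,\dots,n$, apply Theorem 1 to the data $(\mathbf X_i,\hat f(\mathbf X_i))$ and call the result $\mathbf D_K$. Let $\hat K$ minimize $\operatorname{RSS}(\mathbf D_K)+K\kappa_n\log n$ for these data, and put $\hat{\mathbf D}=\mathbf D_{\hat K}$.
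3. Let $\tilde m_n$ be a least squares fit from $S_{\hat{\mathbf D}}$ to the original sample, and put $m_n=(\tilde m_n\vee(-1))\wedge1$.

Ties are broken by a fixed measurable rule.

**THEOREM 2.** *Let $d\in\{1,2\}$. The estimate $m_n$ can be computed with a number of arithmetic operations and comparisons polynomial in $n$. For every distribution with $\mathbf X\in[0,1)^d$ and $|Y|\le1$,*
$$E\left\{\int|m_n-m|^2d\mu+\frac{K(\hat{\mathbf D})\log n}{n}\right\}\le c\,\inf_{\mathbf D}\left\{\inf_{g\in S_{\mathbf D}}\int|g-m|^2d\mu+\frac{K(\mathbf D)\,\kappa_n\log n}{n}\right\}.$$

**Example 3.** Suppose that $m$ is the restriction of a $C^s$ function on $\mathbb R^d$, with $s\in\{1,\dots,M+1\}$, and that $\mu$ charges $O(b^{lr})$ cubes of level $l$ for some $r>0$. Refining just the charged cubes down to a suitable level shows that the risk is
$$O\big((\kappa_n\log n/n)^{2s/(2s+r)}\big).$$
The estimator uses neither $s$ nor $r$. Theorem 2 applies equally when the best refinement depends on the local behavior of $m$.

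## 3. HIERARCHICAL B-SPLINES IN THREE OR MORE VARIABLES

If the infimum in (1) is zero, then $S_{\hat{\mathbf D}}$ must interpolate the data, however large the factor in front of the infimum is. The next result shows that this special case is already hard.

**THEOREM 3.** *Fix $d\ge3$, $M\ge1$ and $b\ge2$. Consider inputs of total length $N$ which consist of rational data in $[0,1)^d\times\mathbb R$ and of a number $K$ written in unary. Suppose that a deterministic polynomial time algorithm returns a hierarchy with*
$$\operatorname{RSS}(\hat{\mathbf D})=0\qquad\text{and}\qquad K(\hat{\mathbf D})\le\omega(N)\,K$$
*whenever some hierarchy satisfies $\operatorname{RSS}(\mathbf D)=0$ and $K(\mathbf D)\le K$.*

(a) *If $\omega$ is constant, then $\mathrm P=\mathrm{NP}$.*

(b) *If $\omega(N)=2^{(\log N)^{1-\varepsilon}}$ for some $\varepsilon\in(0,1)$, then $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{\operatorname{polylog}N})$.*

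*Remark 1.* Theorem 3 concerns the search for a small hierarchical spline space of the prescribed degree and smoothness. It is not a lower bound for the risk of arbitrary estimators. Remark 2 below shows that the obstacle disappears if more general smooth functions are allowed. We do not know whether $\log n$ can be removed from (1) for $d=2$.

## 4. PRELIMINARIES TO THE PROOFS

Distances are taken in the maximum norm. A cube $Q$ has level $l(Q)$ and side $h_Q=b^{-l(Q)}$. Put
$$U_r(Q)=\{\mathbf x:\operatorname{dist}(\mathbf x,Q)\le rh_Q\}.$$
Then $Q\subseteq Q'$ implies $U_r(Q)\subseteq U_r(Q')$. We fix
$$\rho=2b+1,\qquad\alpha=(M+1)(b+1),$$
and call $U_\rho(Q)$ the *patch* of $Q$.

**LEMMA 1.** (a) *For a hierarchy $\mathbf D$, the set $\mathcal T_{\mathbf D}=\{Q:Q\subseteq D_{l(Q)}\}$ is a tree with at most $2(M+1)^dK(\mathbf D)$ members. Every $g\in S_{\mathbf D}$ is a polynomial on each cube of $\pi(\mathcal T_{\mathbf D})$.*

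(b) *For a nonempty tree $\mathcal T$, let $D_l$ be the union of the sets $U_M(Q)$ with $Q\in\mathcal T$ and $l(Q)=l$. These sets form a hierarchy $\mathbf D(\mathcal T)$ with $K(\mathbf D(\mathcal T))\le(2M+1)^d|\mathcal T|$. Its space contains each $B^l_{\mathbf j}$ whose support contains a cube of $\mathcal T$ of level $l$.*

*Proof.* (a) The tree property follows from $D_{l+1}\subseteq D_l$. A member of level $l$ with fewer than $b^d$ children in the tree is not contained in $D_{l+1}$. It therefore lies in one of the supports counted by $K(\mathbf D)$, so there are at most $(M+1)^dK(\mathbf D)$ such members. The remaining members have at least two children each, so they are fewer than the leaves. On $Q\in\pi(\mathcal T_{\mathbf D})$ only B-splines of level less than $l(Q)$ contribute to $g$.

(b) The set $U_M(Q)$ is the union of the supports of level $l(Q)$ which contain $Q$. The number of supports of level $l$ in $D_l$ is at most the number of cubes of level $l$ in $D_l$. ∎

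For a tree $\mathcal T$, let $\mathcal T^+$ consist of all cubes $R$ such that $R\subseteq U_{3\rho}(T)$ for some $T\in\mathcal T$ of the same level as $R$.

**LEMMA 2.** *$\mathcal T^+$ is a tree which contains $\mathcal T$, and $|\mathcal T^+|\le c|\mathcal T|$. For $Q,Q'\in\pi(\mathcal T^+)$ the following hold.*

(a) *The patch of $Q$ is disjoint from the closure of every $T\in\mathcal T$ with $l(T)\ge l(Q)$.*

(b) *If the patches of $Q$ and $Q'$ meet, then $|l(Q)-l(Q')|\le1$. In particular each patch meets at most $c$ others.*

*Proof.* The first assertions follow from the definition. Since $Q\notin\mathcal T^+$, the distance from $Q$ to each member of $\mathcal T$ of level $l(Q)$ is at least $3\rho h_Q$. The same then holds for members of higher level. This gives (a).

If $l(Q')\ge l(Q)+2$, then the parent of $Q'$ lies in $U_{3\rho}(T)$ for some $T\in\mathcal T$ with $h_T\le h_Q/2$. Hence
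$$\operatorname{dist}(Q,Q')\ge\tfrac32\rho h_Q>\rho(h_Q+h_{Q'}),$$
which proves (b). ∎

Let $R_l(\mathbf x)$ be the cube of level $l$ which contains $\mathbf x$.

**LEMMA 3.** *Let $F:\mathbb R^d\to\mathbb R$ be locally bounded, and let $\mathcal T$ be a tree which contains $[0,1)^d$. There is $g\in S_{\mathbf D(\mathcal T)}$ such that at each continuity point $\mathbf x\in[0,1)^d$ of $F$,*
$$|F(\mathbf x)-g(\mathbf x)|\le c\sum_{l:\,R_l(\mathbf x)\notin\mathcal T}\ \inf_{s\in V_{l-1}}\ \sup_{U_\alpha(R_l(\mathbf x))}|F-s|.\tag{2}$$

*Proof.* Interpolate $F$ by a polynomial on a tensor grid in one cell of $\operatorname{supp}B^l_{\mathbf j}$, and let $\lambda^l_{\mathbf j}F$ be the coefficient of $B^l_{\mathbf j}$ in this polynomial. Use translates and dilates of one fixed grid. Then
$$|\lambda^l_{\mathbf j}F|\le c\sup_{\operatorname{supp}B^l_{\mathbf j}}|F|,$$
and $I_lF=\sum_{\mathbf j}(\lambda^l_{\mathbf j}F)B^l_{\mathbf j}$ is a projection onto $V_l$. In particular $I_lF\to F$ at continuity points.

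Put $I_{-1}=0$ and $a^l_{\mathbf j}=\lambda^l_{\mathbf j}(F-I_{l-1}F)$. Then
$$I_lF-I_{l-1}F=\sum_{\mathbf j}a^l_{\mathbf j}B^l_{\mathbf j}.$$
Let $g$ be the sum of those terms, over all $l$, whose support contains a cube of $\mathcal T$ of level $l$. A term which is nonzero at $\mathbf x$ is omitted only if $R_l(\mathbf x)\notin\mathcal T$. Its coefficient is bounded by $c\sup_{U_\alpha(R_l(\mathbf x))}|F|$, and it is unchanged when an element of $V_{l-1}$ is subtracted from $F$. Since the B-splines of each level are nonnegative and sum to one, (2) follows. ∎

**LEMMA 4.** *Let $p$ be a polynomial of coordinate degree at most $M$. At most $cb^{k(d-1)}$ cubes $R\subseteq[0,1)^d$ of level $k$ satisfy*
$$\sup_{U_\alpha(R)}|p|>3\inf_{U_\alpha(R)}|p|.\tag{3}$$

*Proof.* Put $r=3d(\alpha+1)b^{-k}$. Call $\mathbf x$ *regular* if $|\partial_iq(\mathbf x)|\le|q(\mathbf x)|/r$ for all $i$ and all partial derivatives $q$ of $p$, including $p$ itself.

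On a line parallel to the $i$th axis, either $q$ vanishes identically, or $|\partial_iq/q|$ is at most $M$ divided by the distance to the nearest complex root. The inequality therefore fails on a subset of the line of length at most $2M^2r$. By Fubini's theorem the irregular points of $[0,1)^d$ have volume at most $cb^{-k}$.

If $R$ contains a regular point $\mathbf x$, then each derivative of order $j$ at $\mathbf x$ is bounded by $r^{-j}|p(\mathbf x)|$. Taylor's formula gives
$$|p-p(\mathbf x)|\le(e^{1/3}-1)|p(\mathbf x)|\le|p(\mathbf x)|/2\qquad\text{on }U_\alpha(R),$$
so (3) fails. Thus a cube which satisfies (3) consists of irregular points. It has volume $b^{-kd}$, and the bound follows. ∎

## 5. PROOF OF THEOREM 1

*Step 1: Optimization of the local errors.* For a cube $Q$, let $g_Q\in V_{l(Q)}$ be a least squares fit to the data in its patch, and put
$$\operatorname{err}(Q)=\sum_{\mathbf x_i\in U_\rho(Q)}|y_i-g_Q(\mathbf x_i)|^2,\qquad\mathcal E(\mathcal T)=\sum_{Q\in\pi(\mathcal T)}\operatorname{err}(Q).$$
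Coefficients of B-splines which vanish at all data points of the patch are set to zero. So $g_Q$ comes from a linear system of bounded size.

Let $K(\mathbf D)\le K$ and $g\in S_{\mathbf D}$. Lemmas 1 and 2 give $|\mathcal T_{\mathbf D}^+|\le c_2K$. By Lemma 2(a), on the patch of each $Q\in\pi(\mathcal T_{\mathbf D}^+)$ the function $g$ agrees with an element of $V_{l(Q)}$. The patches have bounded overlap, so
$$\mathcal E(\mathcal T_{\mathbf D}^+)\le c\operatorname{RSS}(\mathbf D).$$

Compute a tree $\mathcal T_*$ which minimizes $\mathcal E$ subject to $|\mathcal T_*|\le c_2K$. This is done by dynamic programming: a cube is either kept, or it is split and the remaining budget is distributed among its children. Only cubes of level at most $c_2K$ whose patch contains a data point have to be examined. There are at most $cnK$ of them.

Put $\pi=\pi(\mathcal T_*^+)$. Each $Q\in\pi$ lies in some $Q_*\in\pi(\mathcal T_*)$. Its patch lies in that of $Q_*$, and $g_{Q_*}\in V_{l(Q)}$. Comparing $g_Q$ with $g_{Q_*}$ and using bounded overlap again, we get
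$$\mathcal E_*:=\sum_{Q\in\pi}\operatorname{err}(Q)\le c\,\mathcal E(\mathcal T_*)\le c\inf_{K(\mathbf D)\le K}\operatorname{RSS}(\mathbf D).\tag{4}$$
At most $cK$ cubes of $\pi$ meet $[0,1)^d$.

For $P\in\pi$, let $\mathcal N(P)$ be the set of $Q\in\pi$ with $U_1(Q)\cap U_1(P)\ne\emptyset$. It has at most $c$ members. Each of them satisfies $|l(Q)-l(P)|\le1$, and hence $P\subseteq U_\rho(Q)$. For $\mathbf x_i\in P$ define
$$\delta_i=\max_{Q\in\mathcal N(P)}|y_i-g_Q(\mathbf x_i)|.$$
Then
$$\sum_i\delta_i^2\le\mathcal E_*.\tag{5}$$

*Step 2: Interfaces and refinement.* Enumerate $\pi$. For $t\in(0,1]$ let $F_t(\mathbf x)=g_Q(\mathbf x)$, where $Q$ is the first cube with $\mathbf x\in U_t(Q)$. This function is continuous outside the interface
$$\Gamma_t=\bigcup_{Q\in\pi}\partial U_t(Q).$$

Fix a constant $k_0\ge2$ with $\alpha b^{-k_0}\le1$. Consider a cube $R\subseteq P\in\pi$ of *relative level* $k=l(R)-l(P)\ge k_0$. Then $U_\alpha(R)\subseteq U_1(P)$. We call $R$

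- *cut* if $U_\alpha(R)$ meets $\Gamma_t$;
- *critical* if (3) holds with $g_Q-g_P$ in place of $p$, for some $Q\in\mathcal N(P)$.

For $k>k_0$ both properties pass from a cube to its parent. Being critical does not depend on $t$.

Each difference $g_Q-g_P$ belongs to $V_{l(P)+1}$. At most $cb^{k(d-1)}$ cubes $R\subseteq P$ of relative level $k$ have a neighborhood $U_\alpha(R)$ which meets a knot hyperplane of level $l(P)+1$. For the others we apply Lemma 4, after scaling, to the polynomial pieces on $P$. Consequently
$$\#\{R\subseteq P:\ R\text{ is critical and has relative level }k\}\le cb^{k(d-1)}.\tag{6}$$

Let $k_1>k_0$, and let $t$ be uniformly distributed on $\{jb^{-k_1}:1\le j\le b^{k_1}\}$. For $Q\in\mathcal N(P)$, the function $\operatorname{dist}(\cdot,Q)/h_Q$ maps $U_\alpha(R)$ into an interval of length at most $cb^{-k}$. Hence
$$\Pr(R\text{ is cut})\le c_3b^{-k}\qquad(k_0\le k\le k_1).\tag{7}$$
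Choose the least $k_1>k_0$ with $nc_3b^{-k_1}\le1/4$. Then $b^{k_1}\le cn$. Let $G$ be the event that no cube of relative level $k_1$ which contains a data point is cut. By (7), $\Pr(G)\ge3/4$.

Let $\mathcal T_t$ consist of those cubes which contain a data point and are of one of the following three kinds:

- members of $\mathcal T_*^+$;
- subcubes of a member of $\pi$, of relative level $0\le k<k_0$;
- subcubes of relative level $k_0\le k<k_1$ which are both cut and critical.

This is a tree which contains $[0,1)^d$. By (6) and (7),
$$E|\mathcal T_t|\le cK\Big(1+\sum_{k=k_0}^{k_1-1}b^{k(d-2)}\Big)\le c_4\kappa_nK.\tag{8}$$
This is the only place where $d\le2$ is used.

*Step 3: The error of the joined function.* Suppose that $G$ occurs. Apply Lemma 3 to $F_t$ and $\mathcal T_t$, and call the resulting spline $g_t$. Let $\mathbf x_i\in P\in\pi$. Since $\mathbf x_i\notin\Gamma_t$, inequality (2) applies at $\mathbf x_i$. Every cube $R$ which appears in it has relative level at least $k_0$, so $g_Q\in V_{l(R)-1}$ for all $Q\in\mathcal N(P)$.

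If $R$ is not cut, then $F_t$ equals one such $g_Q$ on the whole of $U_\alpha(R)$. The corresponding term of (2) vanishes.

If $R$ is cut, then its relative level is less than $k_1$. As $R\notin\mathcal T_t$, it is not critical. Therefore
$$\sup_{U_\alpha(R)}|F_t-g_P|\le3\max_{Q\in\mathcal N(P)}|g_Q(\mathbf x_i)-g_P(\mathbf x_i)|\le6\delta_i.$$

Let $\nu_i$ be the number of cut cubes which contain $\mathbf x_i$ and have relative level in $[k_0,k_1)$. Since $|y_i-F_t(\mathbf x_i)|\le\delta_i$, we have shown that on $G$
$$\operatorname{RSS}(\mathbf D(\mathcal T_t))\le\sum_i|y_i-g_t(\mathbf x_i)|^2\le c\sum_i\delta_i^2(1+\nu_i)^2.\tag{9}$$
If $\nu_i>j$, then the cube of relative level $k_0+j$ which contains $\mathbf x_i$ is cut. Hence $E(1+\nu_i)^2\le c$ by (7). The $\delta_i$ do not depend on $t$, so by (5) the right-hand side of (9) has expectation at most $c\,\mathcal E_*$.

*Step 4: The algorithm.* By Markov's inequality and $\Pr(G)\ge3/4$, some value of $t$ satisfies both
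$$|\mathcal T_t|\le4c_4\kappa_nK\qquad\text{and}\qquad\operatorname{RSS}(\mathbf D(\mathcal T_t))\le c\,\mathcal E_*.$$
The algorithm tries all $b^{k_1}\le cn$ values of $t$. Among those which satisfy the first bound, it returns a hierarchy $\mathbf D(\mathcal T_t)$ with least RSS. Now (1) follows from (4) and Lemma 1(b).

The construction of each tree involves polynomially many cubes. Whether a cube is critical is a question about a bounded number of polynomials of fixed degree on boxes, so it is decided by a bounded number of arithmetic operations and comparisons (Appendix B). Each RSS is obtained by Gaussian elimination. For rational data all these steps have polynomial bit complexity. ∎

*Remark 2.* Step 1 is valid for every $d$. Take smooth functions $\chi_Q\ge0$, translates and dilates of a single one, which are positive on $Q$ and supported in $U_1(Q)$. Then
$$\sum_{Q\in\pi}\chi_Qg_Q\Big/\sum_{Q\in\pi}\chi_Q$$
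is of class $C^{M-1}$ and is described by $O(K)$ coefficients. By convexity its residual sum of squares is at most $\mathcal E_*$. In general it is not a spline of degree $M$.

## 6. PROOF OF THEOREM 2

Write $\|f\|^2=\sum_if(\mathbf X_i)^2$, and identify functions with their vectors of sample values where convenient. Let $\boldsymbol\epsilon=(Y_i-m(\mathbf X_i))_i$. In this section trees are restricted to the subcubes of $[0,1)^d$. There are at most $2^{b^dk}$ such trees with $k$ members, and $\dim\mathcal P(\mathcal T)\le c(|\mathcal T|+1)$.

Let $\Pi_{\mathcal T}$ be the orthogonal projection of $\mathbb R^n$ onto the span of $\mathcal P(\mathcal T)$ and $m$. Write $\bar f=(f\vee(-1))\wedge1$. Define
$$Z=\sup_{\mathcal T}\big(\|\Pi_{\mathcal T}\boldsymbol\epsilon\|^2-c_1(|\mathcal T|+1)\big)_+,$$
$$Z'=\sup_{\mathcal T}\sup_{f\in\mathcal P(\mathcal T)}\Big(n\int|\bar f-m|^2d\mu-8\|\bar f-m\|^2-c_1(|\mathcal T|+1)\log n\Big)_+.$$
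Summing the bounds (17) and (18) of the Appendix over all trees shows that $EZ+EZ'\le c$ if $c_1\ge1$ is large enough. We fix such a $c_1$.

Let $\mathbf D$ and $g\in S_{\mathbf D}$ be arbitrary and nonrandom, and set
$$\Omega=\|g-m\|^2+K(\mathbf D)\kappa_n\log n+Z.$$
By Lemma 1(a), $g\in\mathcal P(\mathcal T)$ for a tree with $|\mathcal T|\le cK(\mathbf D)$. If $\hat{\mathcal T}$ is the tree of the pilot estimate, then
$$\|\hat f-m\|^2+2c_1(|\hat{\mathcal T}|+1)\le\|g-m\|^2+2c_1(|\mathcal T|+1)+2\langle\boldsymbol\epsilon,\hat f-m\rangle-2\langle\boldsymbol\epsilon,g-m\rangle.$$
Moreover
$$2|\langle\boldsymbol\epsilon,\hat f-m\rangle|\le\tfrac12\|\hat f-m\|^2+2c_1(|\hat{\mathcal T}|+1)+2Z,$$
and the analogous bound holds for $g$. Thus $\|\hat f-m\|^2\le c\Omega$.

Next we claim that
$$\min_{s\in S_{\hat{\mathbf D}}}\|\hat f-s\|^2+\hat K\kappa_n\log n\le c\Omega.\tag{10}$$
If $K(\mathbf D)\le n$, compare $\hat K$ with $K(\mathbf D)$, and use Theorem 1 together with $\|\hat f-g\|^2\le c\Omega$. Otherwise compare $\hat K$ with $1$, and use $\|\hat f\|^2\le\sum_iY_i^2\le n<K(\mathbf D)$.

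From (10) and (1) we obtain
$$\min_{s\in S_{\hat{\mathbf D}}}\|m-s\|^2\le c\Omega,\qquad K(\hat{\mathbf D})\log n\le c\Omega.$$
The quantity $\|\tilde m_n-m\|^2$ equals this minimum plus the squared norm of the projection of $\boldsymbol\epsilon$ onto $S_{\hat{\mathbf D}}$. By Lemma 1(a) the latter is at most $cK(\hat{\mathbf D})+Z$. Truncation does not increase the error, because $|m|\le1$. Hence $\|m_n-m\|^2\le c\Omega$.

Lemma 1(a) and the definition of $Z'$ now give
$$n\int|m_n-m|^2d\mu+K(\hat{\mathbf D})\log n\le c\Omega+Z'.$$
Take expectations, divide by $n$, and take the infimum over $g$ and $\mathbf D$.

Finally, comparison with the empty tree shows that $|\hat{\mathcal T}|\le n$. The pilot estimate is therefore found by pruning the $O(n^2)$ cubes of level at most $n$ which contain data. The other two steps take polynomially many operations by Theorem 1. ∎

## 7. PROOF OF THEOREM 3

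Consider a solvable rational system
$$\sum_{j=1}^Ja_{ij}\xi_j=\beta_i\qquad(i=1,\dots,I)\tag{11}$$
with nonzero right-hand side and input length $\sigma$. We construct data whose interpolation requires one long chain of refinements for each nonzero $\xi_j$.

All design points will satisfy $x_4=\dots=x_d=0$. On this subspace every spline restricts to a trivariate spline, and we identify the cubes which meet the subspace with their traces.

We describe the construction in rescaled coordinates. After an integer translation it lies in $[0,b^{l_0})^3$, where $b^{l_0}\le c(I+J)$, and it is then multiplied by $b^{-l_0}$. Cubes of level $l_0+k$ have rescaled side $b^{-k}$ and are said to have *depth* $k$. Put
$$L_0=b^{3l_0},\qquad L_1=(\sigma L_0)^2,\qquad\Lambda=4b^dL_1,\qquad H=4M+8.$$

### 7.1. A Network for the Linear System

Form a graph in $\mathbb Z^3$ from the following pieces:

- the paths $(0,j,0),(1,j,0),\dots,(I,j,0)$ for $1\le j\le J$;
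- the paths $(i,1,1),\dots,(i,J,1)$ for $1\le i\le I$;
- the vertical edges from $(i,j,0)$ to $(i,j,1)$ for $1\le i\le I$, $1\le j\le J$.

Bisect every edge and scale by $2H$. The vertices are now *nodes* and *midpoints*. Every edge has length $H$ and joins a node to a midpoint, and all degrees are at most three.

Give each edge $e$ a variable $\zeta_e$ and impose the following *hard relations*. We keep the original labels of the nodes.

- At midpoints, and at the nodes $(i,j,0)$ with $i\ge1$, all incident variables are equal.
- At $(i,j,1)$, the outgoing variable of the path equals the incoming one plus $a_{ij}$ times the vertical one. A missing incoming variable is replaced by $0$, and a missing outgoing one by $\beta_i$.

Solutions of the hard relations correspond to solutions of (11), with $\xi_j$ carried by the $j$th lower path. At $(0,j,0)$ we place the *soft relation* that the incident variable is zero.

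Call an open octant at a node *admissible* if the product of its three signs is $+1$. At a midpoint we require the product $-1$. Each of the four quadrants around an edge determines an octant at either end of the edge. Two of the quadrants give admissible octants at both ends.

Assign one of these two quadrants to each edge, in such a way that edges with a common vertex occupy different octants there. At midpoints this is automatic. At a node there are at most three edges, and their pairs of available octants are different. So the assignment exists by Hall's theorem.

At each vertex $q$, choose an unoccupied admissible octant and let $O_q$ be the opposite octant. It shares a face with each of the other three admissible octants, and hence with every occupied one.

### 7.2. The Spline Attached to an Edge

All univariate splines here have degree $M$, simple integer knots and rational coefficients. Put $\varphi=M!\,B$. Let $\psi$ be a spline supported in $[-M-1,M+1]$ with $\psi(t)=t^{M-1}$ on $[-1,1]$. Put
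$$v(x)=\sum_{j=0}^{H-M-1}\varphi(x-j).$$
Then $v$ is positive exactly on $(0,H)$, it is constant on $[M,H-M]$, and $v(x)=v(H-x)=x^M$ for $x\in[0,1]$.

Fix a spline $u$, supported in $[-M-1,H+M+1]$, with the following properties.

1. For some constant $\lambda$ we have $u(x)=u(H-x)=x^{M-1}+\lambda x_+^M$ for $x\in[-1,1]$.
2. The inequality $u\ge4v$ holds on $[0,H]$, and $u/v$ is nonconstant on each knot interval in $[0,H]$.
3. On some knot interval $I_0\subseteq[M,H-M]$, the degree of $u$ is exactly $M$.

To obtain $u$, start from $\psi(x)+\psi(H-x)$. Add a generic combination of the $B(\cdot-j)$ with $1\le j\le H-M-2$, so that property 3 holds and the B-spline coefficients with indices $0,\dots,H-M-1$ are distinct. Then add $\lambda v$ with $\lambda$ large. On each knot interval of $[1,H-1]$ at least two of these indices are active, and the corresponding coefficients of $v$ are equal. So $u/v$ is nonconstant there. On the two end intervals this follows from property 1.

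For an edge $e$, translate, permute and reflect the coordinates so that $e=[0,H]\times\{0\}^2$, its midpoint end is the origin, and its quadrant is $\{y,z>0\}$. Define the spline of depth zero
$$\Phi_e=v(x)\big[\varphi(y)\psi(z)+\psi(y)\varphi(z)\big]-u(x)\varphi(y)\varphi(z).$$
On $[0,H]\times[0,1]^2$ we have
$$\Phi_e=(yz)^{M-1}W,\qquad W:=v(x)(y+z)-u(x)yz.\tag{12}$$
Thus, with $f=v/u$, the spline $\Phi_e$ vanishes on the surface
$$\Sigma_e=\Big\{\Big(x,\frac{f(x)}{\theta},\frac{f(x)}{1-\theta}\Big):\ 0<x<H,\ \tfrac13<\theta<\tfrac23\Big\}\subseteq(0,H)\times(0,1)^2.$$
On this surface $\theta=z/(y+z)$, and both $y$ and $z$ are comparable to $\min\{x,H-x\}$.

The support of $\Phi_e$ lies within distance $M+1$ of $e$. Each of its three terms vanishes unless at least two of $x,y,z$ are positive, and the same holds for $H-x,y,z$. So at either end of $e$, the spline $\Phi_e$ vanishes on the three other admissible octants. Consequently it vanishes on $\Sigma_{e'}$ for every edge $e'$.

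At a vertex $q$, let $w_1,w_2,w_3$ be coordinates centered at $q$ which are positive on $O_q$. On the unit corner cube of $O_q$,
$$\sum_e\zeta_e\Phi_e=(w_1w_2w_3)^M\sum_{i=1}^3\frac{s_i}{w_i}.\tag{13}$$
Here $s_i=\pm\zeta_e$, with a known sign, if $e$ occupies the octant across the face $w_i=0$. If that octant is unoccupied, then $s_i=0$.

### 7.3. The Data

**(i) Points on the surfaces.** Call a cube of depth $k\in\{0,\dots,L_1\}$ *tested* for $e$ if its interior contains a point of $\Sigma_e$ with $y<\Lambda b^{-k}$. Such a cube lies within distance $c\Lambda b^{-k}$ of an end of $e$. Hence there are at most $c\Lambda^3$ candidates of each depth.

For each tested cube choose a rational product grid of $2M^2+M+1$ values of $x$ and $2M+1$ values of $\theta$, such that its image on $\Sigma_e$ lies in the interior of the cube. Give these points the response $0$. The tested cubes and the grids can be found in polynomial time (Appendix B).

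Substitute the parametrization of $\Sigma_e$ into a polynomial of coordinate degree at most $M$, and multiply by $u^{2M}\theta^M(1-\theta)^M$. Over a knot interval, the result is a polynomial of degree at most $2M^2+M$ in $x$ and $2M$ in $\theta$. So a polynomial which vanishes at the chosen points vanishes on the whole part of $\Sigma_e$ in the cube.

**(ii) Points in the unoccupied octants.** In each unoccupied admissible octant, place a rational tensor grid of $(M+1)^3$ points in the interior of the corner cube of depth $L_1$. Their responses are $0$.

**(iii) Points for the relations.** Put $\eta=b^{-L_0}$ at the vertices with a soft relation, and $\eta=b^{-L_1}$ at all other vertices. Write each relation at $q$ in the form
$$\sum_{i=1}^3r_is_i=\gamma,\qquad|r_i|\le1.$$
For a soft relation take $(r_i)$ to be a standard basis vector. In the coordinates $w$, use the point $\eta(\frac13,\frac13,\frac13)$ with response $0$. For each relation use in addition the point
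$$w=\eta\Big(\frac1{3+r_1},\frac1{3+r_2},\frac1{3+r_3}\Big)\quad\text{with response}\quad\frac{\gamma\,(w_1w_2w_3)^M}{\eta}.\tag{14}$$
A function of the form
$$(w_1w_2w_3)^M\Big(\sum_i\frac{s_i}{w_i}+\tau\Big)\tag{15}$$
fits the first point exactly when $\tau=-3\sum_is_i/\eta$. It then fits (14) exactly when the relation holds.

All these data are rational, and they are computed in time polynomial in $\sigma$.

### 7.4. Sparse Solutions and Small Hierarchies

**LEMMA 5.** *If (11) has a solution with $k\ge1$ nonzero entries, then some hierarchy with $K(\mathbf D)\le c_5kL_0$ interpolates the data.*

*Proof.* Let $(\zeta_e)$ be the corresponding solution of the hard relations. Add to $\sum_e\zeta_e\Phi_e$, at each vertex $q$, the multiple of $\varphi(w_1)\varphi(w_2)\varphi(w_3)$ which produces the required value of $\tau$ in (15). This extra term vanishes outside $O_q$ and at distance more than $M+1$ from $q$. The resulting spline has depth zero. It fits all data except the $k$ points (14) which belong to violated soft relations.

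Each of these $k$ points has distance at least $b^{-L_0}/12$ from all other design points. Its value can therefore be corrected by a single B-spline of depth at most $L_0+c$.

Take the tree of all subcubes of $[0,1)^d$ of level at most $l_0$ which meet our three-dimensional subspace. Add the chains of cubes which lead to the $k$ points, down to the depth of the correcting B-splines. This tree has at most $2L_0+k(L_0+c)$ members, and Lemma 1(b) gives the assertion. ∎

For the converse, suppose that $g\in S_{\mathbf D}$ interpolates the data and that $|\mathcal T_{\mathbf D}|\le L_1$. Subdivide the cubes of $\pi(\mathcal T_{\mathbf D})$ of negative depth down to depth zero. We call the closures of the resulting cubes *mesh cubes*. The function $g$ is a polynomial on each of them. Their depths lie in $[0,L_1]$, and at most $b^dL_1$ of them have positive depth.

**LEMMA 6.** *For each edge $e$ there is a number $\zeta_e$ such that, at both ends of $e$, we have $g=\zeta_e\Phi_e$ on the corner mesh cube of the octant occupied by $e$.*

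*Proof.* *A curve through tested cubes.* In a cube of side $h$, the values of $\theta=z/(y+z)$ at points of $\Sigma_e$ with $y\ge\Lambda h$ differ by at most $1/\Lambda$. Cubes of depth zero contain no such points. Taken over all mesh cubes, these values of $\theta$ form a set of measure at most $b^dL_1/\Lambda=1/4$. Furthermore, edges of mesh cubes parallel to the $x$-axis meet $\Sigma_e$ for only finitely many values of $\theta$.

Choose $\theta\in(1/3,2/3)$ outside both exceptional sets. Let $\mathcal C\subseteq\Sigma_e$ be the curve with this value of $\theta$.

Let a mesh cube $C$ of side $h$ contain a point $\mathbf p\in\mathcal C$. Then $y<\Lambda h$ at $\mathbf p$. Also $\mathbf p$ is interior to a segment in $C$ parallel to the $y$-axis or the $z$-axis. Along this segment $1/y+1/z-1/f(x)$ changes sign at $\mathbf p$. Hence this function has zeros in the interior of $C$ arbitrarily close to $\mathbf p$, and $C$ is tested. So $g$ vanishes on $\Sigma_e\cap C$, and this set contains a nonempty relatively open part of $\Sigma_e$.

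*Propagation along the curve.* Take such a cube $C$ lying over $I_0$. There $v$ is a nonzero constant, so
$$W=(v-uy)z+vy$$
is linear in $z$ with coprime coefficients. The polynomial $g|_C$ vanishes on an open piece of the graph $W=0$. By Gauss's lemma it is divisible by $W$. Since $W$ has degree $M$ in $x$, we get $g=W\cdot p(y,z)$ on $C$, where $p$ has coordinate degree at most $M-1$.

Consider the spline $\Delta=g-Wp$ on $[0,H]\times[0,1]^2$. Let $\mathbf p\in\mathcal C$, and suppose that $\Delta$ vanishes near $\mathbf p$ in one of the eight octants at $\mathbf p$. In a neighboring octant, across a plane $x_i=t$, its polynomial then has the form $(x_i-t)^Mr$, where $r$ depends only on the other two variables.

This polynomial vanishes on a relatively open part of $\Sigma_e$. As $f$ is nonconstant on every knot interval, such a part contains a piece which avoids the plane $x_i=t$ and projects onto an open set in each coordinate plane. Hence $r=0$. Repeating the argument, we see that $\Delta$ vanishes in a full neighborhood of $\mathbf p$.

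The set of points of $\mathcal C$ near which $\Delta$ vanishes is therefore nonempty, open and closed in $\mathcal C$. So $g=Wp$ near all of $\mathcal C$, and in particular on the two corner mesh cubes.

*Identification of $p$.* The origin is a midpoint, and its other edge lies in $x\le0$. Thus the octant $(+,-,-)$ is unoccupied, and so is one of $(-,+,-)$ and $(-,-,+)$. By symmetry in $y$ and $z$ we may assume that it is $(-,+,-)$.

By the data (ii), $g$ vanishes on the corner mesh cubes of these two octants. Crossing a coordinate plane changes the polynomial of a spline by a multiple of the $M$th power of that coordinate. Hence
$$Wp=\big[x^M(y+z)-(x^{M-1}+\lambda x^M)yz\big]\,p(y,z)$$
belongs to both of the ideals $(x^M,z^M)$ and $(y^M,z^M)$.

The first membership, applied to the coefficient of $x^{M-1}$, gives $p=z^{M-1}p_1(y)$. Modulo $z^M$ we then have $Wp\equiv x^Myz^{M-1}p_1(y)$. The second membership now gives $p_1=\zeta_ey^{M-1}$ for some number $\zeta_e$. In view of (12) the lemma is proved. ∎

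**LEMMA 7.** *From $\mathbf D$ one can compute in polynomial time a solution of (11) with at most $|\mathcal T_{\mathbf D}|/L_0$ nonzero entries.*

*Proof.* By Lemma 6 and the data (ii), the spline $g-\sum_e\zeta_e\Phi_e$ vanishes near each vertex $q$ in all four admissible octants. On the corner mesh cube of $O_q$ it is therefore divisible by $w_1^M$, $w_2^M$ and $w_3^M$. By (13), $g$ has the form (15) on this cube.

It follows that the relations at $q$ hold whenever this cube has side at least $\eta$. In particular all hard relations hold. A soft relation can fail only if the corner mesh cube has depth greater than $L_0$. In that case its ancestors of depths $0,\dots,L_0$ belong to $\mathcal T_{\mathbf D}$. These chains are disjoint for different vertices.

Thus at most $|\mathcal T_{\mathbf D}|/L_0$ indices $j$ have such a chain at $(0,j,0)$. They can be read off from $\mathbf D$, and (11) has a solution supported on them. Gaussian elimination finds one. ∎

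*Completion of the proof.* We may take $c_5$ to be an integer. Run the assumed algorithm on the data with $K=c_5kL_0$ for each $k=1,\dots,J$. Apply the procedure of Lemma 7 to every output, and keep the sparsest solution found.

Let $k_*$ be the least possible number of nonzero entries in a solution of (11). By Lemmas 5 and 1, the output for $k=k_*$ interpolates the data and satisfies
$$|\mathcal T_{\hat{\mathbf D}}|\le c\,\omega(N)\,k_*L_0.\tag{16}$$
Here $N$ is polynomially bounded in $\sigma$, so $\omega(N)\le\sigma^{o(1)}$. Hence the right-hand side of (16) is at most $L_1$ for large $\sigma$. The finitely many smaller instances are solved directly.

By Lemma 7 we obtain, in polynomial time, a solution of (11) with at most $c\,\omega(N)k_*$ nonzero entries. In case (a) the factor $c\,\omega(N)$ is constant. In case (b) it is at most $2^{(\log\sigma)^{1-\varepsilon/2}}$ for large $\sigma$. Both assertions now follow from Appendix C. ∎

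## APPENDIX

### A. Two Probabilistic Bounds

Let $\boldsymbol\epsilon\in\mathbb R^n$ have independent centered coordinates, each confined to an interval of length two. Let $\Pi$ be an orthogonal projection of rank $r$. Hoeffding's lemma gives $Ee^{\langle\mathbf a,\boldsymbol\epsilon\rangle}\le e^{\|\mathbf a\|^2/2}$. Averaging over $\mathbf a=\Pi\mathbf G/\sqrt2$, with $\mathbf G$ standard normal, yields
$$E\exp(\|\Pi\boldsymbol\epsilon\|^2/4)\le2^{r/2}.\tag{17}$$
In Section 6 this is applied conditionally on the design.

Let $\mathcal F$ be a linear space of measurable functions of dimension $r\ge1$, and let $|m|\le1$. For $n\ge3$ and $\delta\ge1$,
$$\Pr\Big\{\exists f\in\mathcal F:\ n\int|\bar f-m|^2d\mu>8\sum_{i=1}^n|\bar f(\mathbf X_i)-m(\mathbf X_i)|^2+\delta\Big\}\le n^{cr}e^{-\delta/c}.\tag{18}$$
This is Theorem 11.2 of Györfi *et al.* (2002), combined with the covering number bounds in their Theorems 9.4 and 9.5.

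### B. Real Algebraic Computations

We use two standard facts; see Basu *et al.* (2006).

1. A fixed first-order formula over the reals is equivalent to a fixed Boolean combination of polynomial inequalities with integer coefficients in its free variables.
2. For a fixed number of variables, and a fixed number of strict polynomial inequalities of bounded degree with rational coefficients, solvability can be decided in polynomial time. If there is a solution, a rational one can be found in polynomial time.

### C. Sparse Solutions of Linear Systems

Given a solvable rational linear system of input length $\sigma$, consider the problem of finding a solution with as few nonzero entries as possible. No polynomial time algorithm approximates the minimum within a constant factor unless $\mathrm P=\mathrm{NP}$. For any $\varepsilon\in(0,1)$, none approximates it within $2^{(\log\sigma)^{1-\varepsilon}}$ unless $\mathrm{NP}\subseteq\mathrm{DTIME}(\sigma^{\operatorname{polylog}\sigma})$. These results are due to Amaldi and Kann (1998), who build on Arora *et al.* (1997).
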